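# Plain Adam Converges for Every Tail Index and Every Stabilizer

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unclipped, bias-corrected vector-form Adam on nonsmooth nonconvex objectives when the gradient noise has only a bounded $p$-th moment. The known guarantee for $(\rho,\epsilon)$-stationarity requires $p>4/3$ and takes $\mathcal O(\epsilon^{-(\frac{5p}{3p-4}+\frac32)})$ iterations. We keep the update and change only how the returned point is read off the trajectory. For every $p\in(1,2]$, we prove that
$$T=\widetilde{\mathcal O}\Big(\Delta\rho^{1/2}(G+\sigma)^{\frac{3p}{2(p-1)}}\epsilon^{-\left(\frac{3p}{2(p-1)}+\frac32\right)}\Big)$$
iterations suffice as $\epsilon\to0$. The bound is uniform over the denominator stabilizer $\nu\in[0,G+\sigma]$. A longer second-moment memory improves it for $p>10/7$, and at $p=2$ gives the optimal $\mathcal O(\epsilon^{-7/2})$ even when $\nu=0$. With mini-batches and any fixed $\nu\in(0,G+\sigma]$, the number of oracle calls has the optimal exponent $\frac p{p-1}+\frac32$ for all $p\in(1,2]$. We also obtain Goldstein stationarity of a single Adam iterate.

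## 1 Introduction

Adam (Kingma and Ba, 2014) is often used on problems whose gradient noise is heavy-tailed (Zhang et al., 2020). The usual model of such noise bounds its $p$-th moment for some $p\in(1,2]$ and allows infinite variance.

For nonsmooth objectives, the main tool has been the online-to-nonconvex conversion (Cutkosky et al., 2023; Zhang and Cutkosky, 2024). It turns a discounted regret bound into a stationarity bound for an exponential moving average (EMA) of the iterates. The EMA is evaluated at a random time whose law is fixed before the run.

With this tool, Pang (2026) proved that plain vector-form Adam has complexity exponent $\frac{5p}{3p-4}+\frac32$ for $p>4/3$. Liu (2026) obtained the same exponent for coordinate-wise Adam. Pang also showed that clipping the increments gives the optimal exponent $\frac p{p-1}+\frac32$ for all $p>1$. Both authors ask whether clipping can be avoided, and Liu asks whether $4/3$ is an inherent barrier. We address the following question:

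*Does the unmodified Adam trajectory contain stationary points for every $p>1$, however small the stabilizer, and how quickly can one be extracted?*

**Our contributions.** We use the assumptions and the update of Pang (2026).

- **Path-length conversion.** We average over pieces of the trajectory of fixed length in space. This removes the need to control the norm of the increments (Proposition 4.1).
- **Convergence for every tail index.** With an output index weighted by Adam's own step sizes, the complexity is polynomial for all $p\in(1,2]$, uniformly as $\nu\to0$. Wherever the earlier bound applies, our exponent is smaller by at least 2 (Theorem 6.2, Corollary 6.3).
- **Optimal rates without clipping.** At $p=2$ the rate is optimal, even with no stabilizer. For all $p\in(1,2]$, mini-batch Adam with a fixed stabilizer has the optimal oracle exponent (Corollaries 6.3 and 6.6).

The table lists the exponent of $1/\epsilon$ in the number of oracle calls, ignoring logarithms.

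| Method | $p=2$ | $p=3/2$ | $p=6/5$ |
|---|---|---|---|
| Plain Adam (Pang, 2026) | 6.5 | 16.5 | no guarantee |
| Clipped Adam (Pang, 2026), optimal | 3.5 | 4.5 | 7.5 |
| **This work**, uniformly in $\nu\ge0$ | 3.5 | 5.625 | 10.5 |
| **This work**, fixed $\nu>0$ | 3.5 | 4.83 | 9.5 |
| **This work**, mini-batches, uniformly in $\nu\ge0$ | 3.5 | 5 | 8.5 |
| **This work**, mini-batches, fixed $\nu>0$ | 3.5 | 4.5 | 7.5 |

## 2 Related Work

**Adam under heavy tails.** The closest results are those of Pang (2026) and Liu (2026). For smooth objectives, Jin et al. (2026) study coordinate-wise Adam with fixed $\beta_1$ and $\beta_2=1-1/T$. They show that the time-averaged squared gradient norm need not decay when $p\le6/5$. Our parameters and output rule differ from theirs, so the results do not conflict. Hübler et al. (2025) use mini-batches under heavy tails for normalized SGD.

**Conversions and lower bounds.** Ahn and Cutkosky (2024) obtain the optimal finite-variance rate for a clipped Adam. Xie et al. (2026) analyze a clip-free variant with an extra term in the denominator and no bias correction. Kornowski (2026) proves lower bounds of order $\delta^{-1}\epsilon^{-3}$ for Goldstein stationarity and $\rho^{1/2}\epsilon^{-7/2}$ for $(\rho,\epsilon)$-stationarity, for zero-respecting methods. Under heavy tails, Liu (2025, Theorem 6) proves the Goldstein lower bound $\Omega(\Delta\sigma^{\frac p{p-1}}\delta^{-1}\epsilon^{-\frac{2p-1}{p-1}})$ for small $\epsilon$. "Optimal" refers to these benchmarks, with $\delta=\sqrt{\epsilon/\rho}$ for $(\rho,\epsilon)$-stationarity.

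**Borrowed ideas.** Sampling the output according to step sizes goes back to Ghadimi and Lan (2013). Wang et al. (2023) pay for the correlation between gradient and denominator with a telescoping step size. Cutkosky et al. (2023) average over blocks with a fixed number of rounds. Randomly shifted partitions and the heavy-ball energy function are standard devices. Lemma 5.2(i) and the bound on $\mathbb E\sqrt{v_t}$ follow Pang (2026).

## 3 Preliminaries

**Assumption 3.1.** The function $F:\mathbb R^d\to\mathbb R$ is differentiable, and the following hold.

- $\Delta:=F(x_0)-\inf F<\infty$.
- $F(y)-F(x)=\int_0^1\langle\nabla F(x+s(y-x)),y-x\rangle\,ds$ for all $x,y$.
- $\|\nabla F(x)\|\le G$ for all $x$.
- Given the past and the query point $x$, the oracle returns $g$ with $\mathbb Eg=\nabla F(x)$ and $\mathbb E\|g-\nabla F(x)\|^p\le\sigma^p$, where $p\in(1,2]$.

**Definition 3.2.** For $\rho,\delta>0$, let
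$$\|\nabla F(x)\|^{[\rho]}=\inf_{y:\,\mathbb Ey=x}\big\{\|\mathbb E\nabla F(y)\|+\rho\,\mathbb E\|y-x\|^2\big\},$$
$$\|\nabla F(x)\|_\delta=\operatorname{dist}\big(0,\operatorname{conv}\{\nabla F(y):\|y-x\|\le\delta\}\big).$$
The infimum is over random vectors $y$. A point is $(\rho,\epsilon)$-stationary if the first quantity is at most $\epsilon$. It is $(\delta,\epsilon)$-Goldstein stationary if the second is.

We write $\lesssim$ for inequality up to an absolute constant. The notation $\widetilde{\mathcal O}$ hides constants and powers of logarithms that may depend on $p$. Put
$$q=1-\tfrac1p,\qquad r=\tfrac{2-p}{2(p-1)},\qquad M=G+\sigma.$$

For $\frac12\le\beta_1\le\beta_2<1$, let $a=1-\beta_1$, $b=1-\beta_2$ and $C=a/b\ge1$. Define $a_t=a/(1-\beta_1^t)$ and $b_t=b/(1-\beta_2^t)$. Since $1/a_t=\sum_{j=0}^{t-1}\beta_1^j$ and $\beta_1^t\le1/(1+at)$,
$$\max\{a,1/t\}\le a_t\le a+1/t,\qquad \frac{1-a_{t+1}}{a_{t+1}}=\frac{\beta_1}{a_t}.\tag{1}$$
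The same relations hold for $b,b_t,\beta_2$. Moreover $b_t\le a_t$, the sequence $a_t$ decreases, and $a_t\le2/3$ for $t\ge2$.

## 4 Path-length conversion

Take any points $x_1,\dots,x_K$ and weights $w_t>0$ with sum $W$. Draw $U$ uniformly from $[0,1)$. Split $[K]$ into the intervals, called *blocks*, on which
$$t\mapsto\Big\lfloor U+\frac1\delta\sum_{j=2}^t\|x_j-x_{j-1}\|\Big\rfloor$$
is constant. Independently, draw $\tau$ with $\mathbb P(\tau=t)=w_t/W$. Let $\bar x$ and $\bar f$ be the $w$-weighted means of $x_t$ and $f_t:=\nabla F(x_t)$ over the block containing $\tau$.

Each block has diameter at most $\delta$, which controls the variance term in Definition 3.2. The gradient term is controlled by the EMA of the true gradients,
$$h_t=a_t\sum_{j\le t}\beta_1^{t-j}f_j .$$

**Proposition 4.1.** We have $\|\nabla F(x_\tau)\|_\delta\le\|\bar f\|$ and $\|\nabla F(\bar x)\|^{[\rho]}\le\|\bar f\|+\rho\delta^2$. Moreover, $W\,\mathbb E_{\tau,U}\|\bar f\|\le S_1+S_2$, where
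$$S_1=\frac{w_K\|h_K\|}{a_K}+\sum_{t<K}|w_t-\beta_1w_{t+1}|\frac{\|h_t\|}{a_t},\qquad S_2=\frac2\delta\sum_{t<K}w_t\|x_{t+1}-x_t\|\frac{\|h_t\|}{a_t}.$$

The proof is in Appendix A. A step enters this bound only through the product $\|x_{t+1}-x_t\|\|h_t\|$, which Section 6 bounds using the decrease of $F$.

## 5 Algorithm: Adam

> **Algorithm 1 (vector-form Adam).** Set $m_0=z_1=0$ and $v_0=0$. For $t=1,2,\dots$:
> 1. Set $x_t=x_{t-1}+\kappa_tz_t$, with a fresh $\kappa_t\sim\mathrm{Exp}(1)$.
> 2. Query $g_t$ at $x_t$.
> 3. Set $m_t=(1-a_t)m_{t-1}+a_tg_t$ and $v_t=(1-b_t)v_{t-1}+b_t\|g_t\|^2$.
> 4. Set $z_{t+1}=-\eta\,m_t/(\sqrt{v_t}+\nu)$, with $0/0=0$.

Here $m_t$ and $v_t$ are the bias-corrected moments. Thus Algorithm 1 is exactly the plain method analyzed by Pang (2026).

**Condition 5.1 (parameters).** Given $\delta,\epsilon>0$ and $\nu\ge0$, let $\bar\nu=\max\{\nu,\epsilon\}$. For some number $V\ge\max\{G+\sigma b^{q-1/2},\nu,2\epsilon\}$, we take
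$$a=\frac{\epsilon^2}{V^2},\qquad R=1+\frac V{C\bar\nu},\qquad \eta=\frac{\delta\epsilon}{RV}.$$
The integer $T$ and the number $L$ satisfy
$$T\ge\frac{\Delta RV^2}{\delta\epsilon^3}+\frac{L^2V^3}{\bar\nu\epsilon^2},\qquad L\ge2+\log\frac{TV}\epsilon.\tag{2}$$
We require $C\ge1$ if $\nu\ge\epsilon$, and $C\ge L$ if $\nu<\epsilon$.

To describe the output, define
$$\lambda_t=\frac1{\max\{\sqrt{v_t}+\nu,\epsilon\}},\qquad w_t=1+\frac VC\lambda_t\in[1,R],\qquad n_0=\lceil L/a\rceil .$$
Call a round $t\ge1$ *quiet* if $\sqrt{v_t}+\nu<\epsilon$.

> **Algorithm 2 (output rule).** Stop at the first round $K$ such that either $\sum_{t\le K}w_t\ge T$, or $K\ge n_0$ and $K$ is quiet. Let $\mathcal E$ be the event that the second condition holds.
> 1. On $\mathcal E$, draw $\tau\in[K]$ with $\mathbb P(\tau=j)=b_K\beta_2^{K-j}$, and set $\bar x=x_\tau$.
> 2. Otherwise, form $\tau$ and $\bar x$ as in Section 4.

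We always have $K\le T$. The rule makes no oracle calls and does not alter the iterates. In the analysis, Algorithm 1 continues to run after round $K$.

**Notation.** Sums start at 1 unless stated otherwise.

- $\mathcal F_t$ is the history through $g_t$, and $\mathbb E_t$ conditions on $\mathcal F_{t-1}$ and $\kappa_t$. Since $\{t\le K\}\in\mathcal F_{t-1}$, we may insert $\mathbb E_t$ inside $\mathbb E\sum_{t\le K}$.
- $\xi_t=g_t-f_t$ is the noise.
- $\lambda_0=1/\bar\nu$, $d_t=(\lambda_{t-1}-\lambda_t)_+$, and $\mu_t=\min\{\lambda_{t-1},\lambda_t\}=\lambda_{t-1}-d_t$.
- $\theta_t=d_t/\lambda_{t-1}\in[0,1]$ and $B_t=\mathbb E_t[\theta_t(G+\|\xi_t\|)]$.
- $\Lambda=CT/V$ and $P=T\epsilon^2/V=aVT=V^2b\Lambda$.

Condition 5.1 gives
$$\Delta/\eta\le P,\qquad L^2/\bar\nu\le b\Lambda,\qquad L^2\le aT,\qquad Ga+\sigma a^q\le\sqrt a\,V=\epsilon .\tag{3}$$

**Organization.** We record deterministic bounds first, then moment bounds, then bounds for quiet rounds. The proofs are in Appendix B.

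### 5.1 Deterministic step-size control

**Lemma 5.2.** For all $t\ge1$:

(i) $\|m_t\|^2\le(1+at)v_t$, and so $\|z_{t+1}\|\le\eta\sqrt{1+at}$.

(ii) $\sqrt{1-b_{t+1}}\,\lambda_{t+1}\le\lambda_t$ and $\lambda_{t+1}\le(1+b_t)\lambda_t$.

(iii) $\sum_{t<K}\lambda_t\le\Lambda$, $\ \lambda_0\le\Lambda$, and $\lambda_K+\sum_{t\le K}d_t\le2b\Lambda$.

### 5.2 Heavy-tail control

**Proposition 5.3.** The following hold.

(i) $\mathbb E\sum_{t\le K}a_t\lambda_t\|g_t\|^2\le16P$.

(ii) $\mathbb E\big[\sum_{t<K}\lambda_t^{-1}+(a_K\lambda_K)^{-1}\big]\le8VT$.

(iii) $\mathbb E\sum_{t\le K}\lambda_{t-1}B_t^2\le4P$.

Part (iii) bounds the bias caused by normalization. Because the stopping rule limits the total step size, this bound holds for every $p>1$.

**Lemma 5.4.** Let $\mathcal Q$ be the set of quiet rounds $t<K$.

(i) $L\epsilon|\mathcal Q|\le2P$, and $\|z_{t+1}\|\le\eta\sqrt{2L}$ for $t\in\mathcal Q$.

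(ii) $\mathbb E\sum_{t\in\mathcal Q}\|z_{t+1}\|\|g_{t+1}\|\le6\eta P$.

(iii) $\mathbb E[\|\nabla F(x_\tau)\|\mathbf 1_{\mathcal E}]\le8\epsilon$.

## 6 Energy and Optimization Guarantees

We first prove an energy bound, which takes the place of a regret bound. We then combine it with Proposition 4.1 and derive the rates.

### 6.1 Energy bound under heavy tails

Let $c_t=\lambda_t+d_{t+1}/a_t$ for $t<K$, and let $c_K=\lambda_K/a_K$. For a sequence of vectors $u$, define
$$J(u)=\sum_{t\le K}c_t\|u_t\|^2 .$$

**Theorem 6.1.** Under Assumption 3.1 and Condition 5.1, $\ \mathbb EJ(m)+\mathbb EJ(h)\lesssim P$.

*Proof.* Let $(u,y)$ be either $(m,g)$ or $(m-h,\xi)$. In both cases $u_t=(1-a_t)u_{t-1}+a_ty_t$, $u_0=0$, and $\|y_t\|\le G+\|\xi_t\|$.

**Part 1. A deterministic bound.** Let $t\ge2$. Expanding $\|u_t\|^2$ and using (1) gives
$$\mu_t\langle y_t,u_{t-1}\rangle=\frac{\mu_t\|u_t\|^2}{2a_t(1-a_t)}-\frac{\beta_1\mu_t\|u_{t-1}\|^2}{2a_{t-1}}-\frac{a_t\mu_t\|y_t\|^2}{2(1-a_t)} .$$
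By Lemma 5.2(ii) and $b_t\le a_t$,
$$\frac{\mu_t}{1-a_t}\ge\frac{\lambda_t}{\sqrt{1-a_t}}\ge\lambda_t\Big(1+\frac{a_t}2\Big).$$
Also $\beta_1\mu_t\le\lambda_{t-1}-d_t$ and $a_t\le2/3$. With $\Phi_t=\lambda_t\|u_t\|^2/(2a_t)$, we obtain
$$\Phi_t-\Phi_{t-1}+\frac{\lambda_t}4\|u_t\|^2+\frac{d_t}{2a_{t-1}}\|u_{t-1}\|^2\le\mu_t\langle y_t,u_{t-1}\rangle+\frac32a_t\mu_t\|y_t\|^2 .$$
For $t=1$ we have $a_1=1$ and $\mu_1=\lambda_1$, so $\Phi_1+\frac{\lambda_1}4\|u_1\|^2=\frac34\mu_1\|y_1\|^2$. Summing up to $K$ yields
$$J(u)\le4\sum_{t\le K}\mu_t\langle y_t,u_{t-1}\rangle+6\sum_{t\le K}a_t\mu_t\|y_t\|^2.\tag{4}$$

**Part 2. Passing to a predictable step size.** Write $\mu_t=\lambda_{t-1}-d_t$. Then
$$4\,\big|\mathbb E_t[d_t\langle y_t,u_{t-1}\rangle]\big|\le4\lambda_{t-1}\|u_{t-1}\|B_t\le\tfrac12\lambda_{t-1}\|u_{t-1}\|^2+8\lambda_{t-1}B_t^2 .$$
The first terms on the right sum to at most $J(u)/2$.

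We have $\mathbb EJ(u)<\infty$, because $c_t\le2\lambda_t/a$, $\lambda_t\|m_t\|^2\le(1+at)\sqrt{v_t}$, and $\lambda_t\|h_t\|^2\le G^2/\epsilon$. So we may take expectations in (4) and absorb $\mathbb EJ(u)/2$ into the left side. Proposition 5.3(iii) then gives
$$\mathbb EJ(u)\le8\,\mathbb E\sum_{t\le K}\lambda_{t-1}\langle y_t,u_{t-1}\rangle+64P+12\,\mathbb E\sum_{t\le K}a_t\mu_t\|y_t\|^2.\tag{5}$$

**Part 3. The momentum.** Take $(u,y)=(m,g)$. The last expectation in (5) is at most $16P$ by Proposition 5.3(i).

For $\kappa\sim\mathrm{Exp}(1)$, Fubini's theorem gives the identity of Zhang and Cutkosky (2024, Lemma 3.1):
$$\mathbb EF(x+\kappa z)-F(x)=\int_0^\infty e^{-s}\langle\nabla F(x+sz),z\rangle\,ds=\mathbb E\langle\nabla F(x+\kappa z),z\rangle .$$
Hence $-\mathbb E\sum_{t\le K}\langle g_t,z_t\rangle=F(x_0)-\mathbb EF(x_K)\le\Delta$.

Next, $\eta\lambda_tm_t=-\phi_tz_{t+1}$, where $\phi_t=\lambda_t(\sqrt{v_t}+\nu)\in[0,1]$ equals 1 unless $t$ is quiet. By Lemma 5.4(ii) and (3),
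$$\mathbb E\sum_{t\le K}\lambda_{t-1}\langle g_t,m_{t-1}\rangle\le\frac\Delta\eta+\frac1\eta\mathbb E\sum_{t\in\mathcal Q}\|z_{t+1}\|\|g_{t+1}\|\le7P .$$
Therefore $\mathbb EJ(m)\lesssim P$.

**Part 4. The noise.** Take $(u,y)=(m-h,\xi)$. The first expectation on the right of (5) vanishes, since $\mathbb E_t\xi_t=0$.

We have $\|f_t\|\le\mathbb E_t\|g_t\|\le\mathbb E_t[(1-\theta_t)\|g_t\|]+B_t$. Since $\lambda_{t-1}(1-\theta_t)^2\le\mu_t\le\lambda_t$, Jensen's inequality gives
$$\lambda_{t-1}\|f_t\|^2\le2\,\mathbb E_t[\lambda_t\|g_t\|^2]+2\lambda_{t-1}B_t^2 .$$
Also $\mu_t\|\xi_t\|^2\le2\lambda_t\|g_t\|^2+2\lambda_{t-1}\|f_t\|^2$. By Proposition 5.3 and $a_t\le1$, the last expectation in (5) is at most $6\cdot16P+4\cdot4P$. Thus $\mathbb EJ(m-h)\lesssim P$.

Finally, $J(h)\le2J(m)+2J(m-h)$. ∎

### 6.2 Convergence for every tail index

The remaining proofs are in Appendix C.

**Theorem 6.2 (main theorem).** Let $p\in(1,2]$ and $\nu\ge0$. Suppose Assumption 3.1 and Condition 5.1 hold. Then Algorithms 1 and 2 use at most $T$ iterations, and for every $\rho>0$,
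$$\mathbb E\|\nabla F(x_\tau)\|_\delta\lesssim\epsilon,\qquad\mathbb E\|\nabla F(\bar x)\|^{[\rho]}\lesssim\epsilon+\rho\delta^2 .$$

For $(\rho,\epsilon)$-stationarity we take $\delta=\sqrt{\epsilon/\rho}$.

**Corollary 6.3.** Let $\epsilon\le M/2$ and $\nu\in[0,M]$. Condition 5.1 can be met with the following horizons.

(i) For every $p\in(1,2]$,
$$T=\widetilde{\mathcal O}\bigg(\Big(\frac M\epsilon\Big)^{\frac{3p}{2(p-1)}}\,\frac{\Delta/\delta+\epsilon}{\max\{\nu,\epsilon\}}\bigg).$$
If $\nu\ge\epsilon$, one may take $\beta_1=\beta_2$.

(ii) For $p=2$,
$$T=\mathcal O\Big(\frac{\Delta M^2}{\delta\epsilon^3}\Big)+\widetilde{\mathcal O}\Big(\frac{M^3}{\epsilon^3}\Big).$$

No hidden factor depends on $\nu$.

Intermediate values of $C$ interpolate between these two bounds.

**Corollary 6.4.** Fix $G,\sigma,\Delta,\rho$, take $\delta=\sqrt{\epsilon/\rho}$, and let $\epsilon\to0$. Condition 5.1 can be met with $T=\widetilde{\mathcal O}(\epsilon^{-\gamma})$, where $\gamma$ is as follows.

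| Range of $p$ | Uniformly in $\nu\in[0,M]$ | Fixed $\nu\in(0,M]$ |
|---|---|---|
| $1<p\le\frac{10}7$ | $\frac92+3r$ | $\frac72+3r$ |
| $\frac{10}7\le p\le\frac{18}{11}$ | $3+\frac{21}4r$ | $\frac72+\frac{4r}{2-r}$ |
| $\frac{18}{11}\le p\le2$ | $\frac72+\frac{6r}{2-r}$ | $\frac72+\frac{4r}{2-r}$ |

**Discussion of rates.** In this notation the optimal exponent is $\frac72+2r$. The exponent of Pang (2026) is $\frac{13}2+\frac{10r}{1-r}$, and it requires $r<1$. Each entry above is at most $\frac92+3r$.

Pang works with a fixed stabilizer and constant $C$. In that regime we can also keep the EMA points of that paper and change only the law of the index.

**Proposition 6.5.** In Theorem 6.2, suppose $\nu\ge\epsilon$, and let $\widetilde x_t=a_t\sum_{j\le t}\beta_1^{t-j}x_j$. Then
$$\mathbb E\|\nabla F(\widetilde x_\tau)\|^{[\rho]}\lesssim\epsilon+C\rho\delta^2 .$$

### 6.3 Guarantee with mini-batches

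**Corollary 6.6.** Let $p\in(1,2]$, $\epsilon\le M/2$ and $\nu\in[0,M]$. Let $g_t$ be the mean of $n$ conditionally independent oracle calls at $x_t$. For suitable $n$ and parameters, the conclusions of Theorem 6.2 hold with the following total number of calls.

(i) If $\epsilon\le\nu$, then with $\beta_1=\beta_2$ and a logarithmic $L$,
$$nT=\mathcal O_p\bigg(\frac M\nu\Big(\frac M\epsilon\Big)^{\frac p{p-1}}\Big(\frac\Delta{\delta\epsilon}+L^2\Big)\bigg).$$

(ii) In the asymptotic setting of Corollary 6.4, uniformly in $\nu\in[0,M]$,
$$nT=\widetilde{\mathcal O}\big(\epsilon^{-(\frac p{p-1}+\frac32+\min\{1,r\})}\big).$$

For fixed $\nu$, part (i) has the same leading dependence on $\Delta,\delta,\epsilon$ as the lower bound of Liu (2025). With $\delta=\sqrt{\epsilon/\rho}$, it recovers the leading term of clipped Adam up to the factor $M/\nu$.

## 7 Conclusion and Discussion

Plain vector-form Adam reaches stationary points in polynomially many steps for every $p>1$, even with no stabilizer. The threshold $4/3$ therefore does not limit what its trajectory contains. Clipping is also unnecessary for the optimal exponent at $p=2$, and for all $p$ when mini-batches and a fixed stabilizer are used.

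**On $\beta_2$ and the stabilizer.** The leading term of (2) depends on a small stabilizer only through $R=1+V/(C\bar\nu)$. A long second-moment memory can thus replace a large stabilizer. This costs nothing at $p=2$. For $p<2$ it increases $V$, which produces the trade-off in Corollary 6.4.

**Limitations and open questions.** As in Pang (2026), the results hold in expectation and use exponential scaling and tuned parameters. Our output index depends on the run, and we claim nothing for an index chosen in advance. The proof uses a scalar denominator, so it does not cover coordinate-wise Adam. For $p<2$, our bounds do not reach the optimal exponent with single samples and a small stabilizer, or with mini-batches and $\nu=0$. We have not proved that these gaps are necessary.

## References

- K. Ahn and A. Cutkosky (2024). Adam with model exponential moving average is effective for nonconvex optimization. arXiv:2405.18199.
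- A. Cutkosky, H. Mehta and F. Orabona (2023). Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML.
- S. Ghadimi and G. Lan (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim.
- F. Hübler, I. Fatkhullin and N. He (2025). From gradient clipping to normalization for heavy tailed SGD. AISTATS.
- R. Jin, H. Zhou, X. Bai and Z. Wang (2026). The heavy tail behavior of Adam: Sharp rates and a phase transition at $p=6/5$. arXiv:2612.33258.
- D. Kingma and J. Ba (2014). Adam: A method for stochastic optimization. arXiv:1412.6980.
- G. Kornowski (2026). The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780.
- Z. Liu (2025). Online convex optimization with heavy tails: Old algorithms, new regrets, and applications. arXiv:2508.07473.
- Z. Liu (2026). Adam converges in nonsmooth nonconvex optimization. arXiv:2606.22326.
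- Y. Pang (2026). The convergence behavior of Adam under heavy-tailed noise. arXiv:2607.27383.
- B. von Bahr and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Ann. Math. Statist.
- B. Wang, H. Zhang, Z. Ma and W. Chen (2023). Convergence of AdaGrad for non-convex objectives: Simple proofs and relaxed assumptions. COLT.
- Y.-F. Xie, Y.-J. Zhang, P. Zhao and Z.-H. Zhou (2026). Dynamic regret via discounted-to-dynamic reduction with applications to curved losses and Adam optimizer. arXiv:2602.08372.
- J. Zhang et al. (2020). Why are adaptive methods good for attention models? NeurIPS.
- Q. Zhang and A. Cutkosky (2024). Random scaling and momentum for non-smooth non-convex optimization. arXiv:2405.09742.

## A Missing Proof of Section 4

**Proof of Proposition 4.1.** Two points in the same block are joined by a path of length less than $\delta$. The first two claims follow by using the $w$-weighted distribution on the block in Definition 3.2.

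Put $H_t=h_t/a_t$ and $H_0=0$, so that $f_t=H_t-\beta_1H_{t-1}$. For a block $I=\{i,\dots,k\}$, summation by parts gives
$$\sum_{t\in I}w_tf_t=w_kH_k-\beta_1w_iH_{i-1}+\sum_{t=i}^{k-1}(w_t-\beta_1w_{t+1})H_t .$$
We have $W\,\mathbb E_\tau\|\bar f\|=\sum_I\|\sum_{t\in I}w_tf_t\|$. Apply the triangle inequality and collect the coefficient of each $\|H_t\|$.

- For $t=K$, it is $w_K$.
- If $t$ and $t+1$ share a block, it is $|w_t-\beta_1w_{t+1}|$.
- Otherwise, it is $w_t+\beta_1w_{t+1}\le|w_t-\beta_1w_{t+1}|+2w_t$.

The last case has probability at most $\|x_{t+1}-x_t\|/\delta$ over $U$. ∎

## B Missing Proofs of Section 5

Write $\omega_{t,j}=b_t\beta_2^{t-j}$. Then $\sum_{j\le t}\omega_{t,j}=1$ and $v_t=\sum_{j\le t}\omega_{t,j}\|g_j\|^2$.

**Proof of Lemma 5.2.** (i) By Jensen's inequality and $\beta_1\le\beta_2$,
$$\|m_t\|^2\le a_t\sum_{j\le t}\beta_1^{t-j}\|g_j\|^2\le(a_t/b_t)v_t .$$
By (1), $a_t/b_t\le1+at$.

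(ii) The first claim follows from $v_{t+1}\ge(1-b_{t+1})v_t$. The second then follows from $1/(1-b_{t+1})=1+b_t/\beta_2\le(1+b_t)^2$.

(iii) The stopping rule gives $\sum_{t<K}w_t<T$, so $\sum_{t<K}\lambda_t\le\Lambda$. By (3), $\lambda_0\le\Lambda$. Using $\lambda_t\le\lambda_0$, part (ii), (1) and (3),
$$\lambda_K+\sum_{t\le K}d_t=\lambda_0+\sum_{t<K}(\lambda_{t+1}-\lambda_t)_+\le\lambda_0+\sum_{t<K}\Big(b+\frac1t\Big)\lambda_t\le b\Lambda+\frac{2+\log T}{\bar\nu}\le2b\Lambda .\qquad∎$$

**Proof of Proposition 5.3.** We first bound $\mathbb E\sqrt{v_t}$. For $x\in[0,1]$ we have $\frac p2(1-x)\le1-x^{p/2}\le(1-x)^{p/2}$. Hence
$$\sum_{j\le t}\omega_{t,j}^{p/2}=\frac{b^{p/2}}{1-\beta_2^{p/2}}\cdot\frac{1-\beta_2^{tp/2}}{(1-\beta_2^t)^{p/2}}\le\frac2p\,b^{p/2-1}.$$
The triangle inequality, the bound $\|\cdot\|_2\le\|\cdot\|_p$ and Jensen's inequality give
$$\mathbb E\sqrt{v_t}\le G+\mathbb E\Big(\sum_{j\le t}\omega_{t,j}^{p/2}\|\xi_j\|^p\Big)^{1/p}\le G+2\sigma b^{q-1/2}\le2V .$$

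(i) Let $Y_t=\sqrt{v_t}/b_t$ and $Y_0=0$. By (1), $\mathbb EY_t\le2V\min\{t,1/b\}$. Also
$$b_t\|g_t\|^2=v_t-(1-b_t)v_{t-1}\le2\sqrt{v_t}\,\big(\sqrt{v_t}-(1-b_t)\sqrt{v_{t-1}}\big),$$
and the last bracket is nonnegative. Since $\lambda_t\sqrt{v_t}\le1$, we get $\lambda_t\|g_t\|^2\le2(Y_t-\beta_2Y_{t-1})$.

The sequence
$$Z_k=\sum_{t\le k}(Y_t-\beta_2Y_{t-1})=Y_k+b\sum_{t<k}Y_t$$
is nondecreasing and satisfies $\mathbb EZ_k\le4Vk$. So $\mathbb E\sum_{t\le k}\lambda_t\|g_t\|^2\le8Vk$ for every $k$. As $a_t$ decreases, Abel summation and (3) give
$$\mathbb E\sum_{t\le T}a_t\lambda_t\|g_t\|^2\le8V\sum_{t\le T}a_t\le8V(aT+L)\le16P .$$

(ii) We have $1/\lambda_t\le\sqrt{v_t}+V$, so the sum has expectation at most $3VT$. The last term is at most $Y_K+VK\le Z_T+VT$, whose expectation is at most $5VT$.

(iii) Let $x=\mathbb E_t\theta_t\in[0,1]$. By Hölder's inequality and $\theta_t^{1/q}\le\theta_t$, we have $B_t\le Gx+\sigma x^q$. Moreover $x\le\sqrt{b+x}$, and $x^q\le(b+x)^q\le b^{q-1/2}\sqrt{b+x}$ because $q\le\frac12$. Thus $B_t^2\le V^2(b+\mathbb E_t\theta_t)$. By Lemma 5.2(iii),
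$$\mathbb E\sum_{t\le K}\lambda_{t-1}B_t^2\le V^2\,\mathbb E\sum_{t\le K}(b\lambda_{t-1}+d_t)\le4V^2b\Lambda=4P .\qquad∎$$

**Proof of Lemma 5.4.** If $\nu\ge\epsilon$, no round is quiet and there is nothing to prove. So assume $\nu<\epsilon$. Then $b\le a/L$, and (2) gives
$$Ln_0\epsilon\le2L^2V^2/\epsilon\le2P.\tag{6}$$

(i) By the stopping rule, every $t\in\mathcal Q$ has $t<n_0$, and hence $at<L$. Apply (6) and Lemma 5.2(i).

(ii) Suppose $\mathcal Q$ is nonempty, and let $k=\max\mathcal Q$. Then $k<L/a\le1/b$, so $\omega_{k,j}\ge(1-b)^{1/b}/k\ge1/(4k)$. By Cauchy–Schwarz, $\sum_{j\le k}\|g_j\|\le2k\sqrt{v_k}\le2n_0\epsilon$. Therefore
$$\sum_{t\in\mathcal Q}\|g_{t+1}\|\le2n_0\epsilon+\max_{j\le n_0}\|g_j\| .$$
By $1/n_0\le a$ and (3), the maximum has expectation at most
$$G+\sigma n_0^{1/p}\le n_0(Ga+\sigma a^q)\le n_0\epsilon .$$
Combine this with part (i), $\sqrt{2L}\le L$ and (6).

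(iii) Let $\Gamma=G+\sigma a^{-1/p}$ and $X_j=\min\{\|g_j\|,\Gamma\}$. The claim is trivial if $\Gamma=0$. By (3), $a\Gamma\le\epsilon$. Since $(x-s)_+\le x^ps^{1-p}$ for $s>0$,
$$\|f_j\|\le\mathbb E_j\|g_j\|\le\mathbb E_jX_j+\mathbb E_j\big(\|\xi_j\|-\sigma a^{-1/p}\big)_+\le\mathbb E_jX_j+\sigma a^q\le\mathbb E_jX_j+\epsilon .$$

Fix $t\in[n_0,T]$ and put $s_j=\beta_2^{t-j}/\Gamma$. The inequality $e^{-x}\le1-x/2$ on $[0,1]$ gives $\mathbb E_je^{-s_jX_j}\le e^{-s_j\mathbb E_jX_j/2}$. So $\exp\big(\sum_{j\le t}s_j(\frac12\mathbb E_jX_j-X_j)\big)$ has expectation at most 1. By Markov's inequality, with probability at least $1-e^{-L}$,
$$\sum_{j\le t}\omega_{t,j}\mathbb E_jX_j\le2\sum_{j\le t}\omega_{t,j}X_j+2Lb_t\Gamma\le2\sqrt{v_t}+4\epsilon .$$
The last step uses $b_t\le b+1/t\le2a/L$.

Take a union bound over $t$. Outside an event of probability at most $Te^{-L}\le\epsilon/V$, we have $\sum_j\omega_{K,j}\|f_j\|\le7\epsilon$ on $\mathcal E$. The exceptional event contributes at most $G\epsilon/V\le\epsilon$. ∎

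## C Missing Proofs of Section 6

**Proof of Theorem 6.2.** On $\mathcal E$, both stationarity measures are at most $\|\nabla F(x_\tau)\|$, and Lemma 5.4(iii) applies. Off $\mathcal E$, we have $W\ge T$. By Proposition 4.1, it suffices to show $\mathbb ES_1+\mathbb ES_2\lesssim T\epsilon$.

**Term $S_1$.** For $t<K$, Lemma 5.2(ii) gives
$$|w_t-\beta_1w_{t+1}|\le aw_t+|w_t-w_{t+1}|\le a+\frac VC\big(a\lambda_t+b_t\lambda_t+d_{t+1}\big)\le a_t\Big(1+\frac{2V}Cc_t\Big).$$
Hence
$$S_1\le S_0:=\sum_{t<K}\|h_t\|+\frac{\|h_K\|}{a_K}+\frac{2V}C\sum_{t\le K}c_t\|h_t\| .$$
By Lemma 5.2(iii), $\sum_{t\le K}c_t\le\Lambda+2b\Lambda/a\le3\Lambda$. Apply Cauchy–Schwarz, using Proposition 5.3(ii) for the first two terms of $S_0$. Theorem 6.1 and $C\ge1$ then give
$$\mathbb ES_0\le\Big(\sqrt{8VT}+\frac{2V}C\sqrt{3\Lambda}\Big)\sqrt{\mathbb EJ(h)}\lesssim\sqrt{VTP}=T\epsilon .\tag{7}$$

**Term $S_2$.** The variable $\kappa_{t+1}$ has mean 1 and is independent of $\mathcal F_t$. Since $w_t\le R$, $a_t\ge a$ and $R\eta/(a\delta)=V/\epsilon$,
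$$\mathbb ES_2\le\frac{2V}\epsilon\,\mathbb E\sum_{t<K}\frac{\|z_{t+1}\|}\eta\|h_t\| .$$

- If $t$ is not quiet, the summand equals $\lambda_t\|m_t\|\|h_t\|\le\lambda_t(\|m_t\|^2+\|h_t\|^2)$.
- If $t$ is quiet, then $\lambda_t=1/\epsilon$. By Lemma 5.4(i), the summand is at most $\sqrt{2L}\|h_t\|\le\lambda_t\|h_t\|^2+L\epsilon$.

Lemma 5.4(i) and Theorem 6.1 now give
$$\mathbb ES_2\le\frac{2V}\epsilon\big(\mathbb EJ(m)+\mathbb EJ(h)+2P\big)\lesssim\frac{VP}\epsilon=T\epsilon .\qquad∎$$

**Proof of Corollary 6.3.** For a chosen $C\ge1$, set
$$b=\Big(\frac\epsilon{\sqrt C\,M}\Big)^{\frac p{p-1}},\qquad V=Mb^{q-1/2}=M\Big(\frac{\sqrt C\,M}\epsilon\Big)^r.\tag{8}$$
Then $V$ is admissible and $a=\epsilon^2/V^2=Cb$. Let $T$ be the least integer allowed by the first inequality of (2). In every choice below, $TV/\epsilon$ is bounded by a polynomial in $L$, $M/\epsilon$ and $\Delta/(\delta\epsilon)$. So the second inequality of (2) holds for some
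$$L=\mathcal O_p\big(\log(M/\epsilon+\Delta/(\delta\epsilon))\big).$$

(i) Take $C=1$ if $\nu\ge\epsilon$, and $C=L$ otherwise. Then $R\le2V/\bar\nu$, so
$$T\lesssim(V/\epsilon)^3\,\frac{\Delta/\delta+L^2\epsilon}{\bar\nu}.$$
Substitute $V/\epsilon=C^{r/2}(M/\epsilon)^{p/(2(p-1))}$.

(ii) Here $r=0$ and $V=M$. Take $C=LM/\epsilon$, so that $R\le2$, and use $\bar\nu\ge\epsilon$. ∎

**Proof of Corollary 6.4.** Use (8) with $C=L\epsilon^{-s}$, where $s\ge0$. Then $V=\widetilde{\mathcal O}(\epsilon^{-y})$ with $y=r(1+s/2)$. Set $k=1$ for the uniform bound and $k=0$ for fixed $\nu$, so that $1/\bar\nu=\mathcal O(\epsilon^{-k})$. By (2), we may take
$$\gamma=\max\big\{\tfrac72+2y+(y+k-s)_+,\ 2+k+3y\big\}.$$
The values $p=\frac{10}7$ and $p=\frac{18}{11}$ correspond to $r=\frac23$ and $r=\frac27$. Three choices of $s$ give the table.

- The choice $s=0$ gives $\gamma=\frac72+k+3r$.
- For $k=1$ and $r\ge\frac27$, the choice $s=\frac32$ gives $y=\frac74r\ge\frac12$. Then $\gamma=3+3y=3+\frac{21}4r$.
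- For $r<2$, solving $s=y+k$ gives $y=\frac{(2+k)r}{2-r}$. Then $\gamma=\frac72+2y$ whenever $y\le\frac32-k$. This holds if $k=0$ and $r\le\frac23$, and also if $k=1$ and $r\le\frac27$. ∎

**Proof of Proposition 6.5.** No round is quiet, so $W\ge T$. The mean of a distribution minimizes the expected squared distance to it. Hence
$$\|\nabla F(\widetilde x_t)\|^{[\rho]}\le\|h_t\|+\rho D_t,\qquad D_t=a_t\sum_{j<t}\beta_1^{t-j}\|x_j-x_t\|^2 .$$
The gradient part is bounded by (7), since $\sum_{t\le K}w_t\|h_t\|\le S_0$.

For the variance part, we argue as in Zhang and Cutkosky (2024, Lemma 3.2). Use
$$\|x_j-x_t\|^2\le(t-j)\sum_{i=j}^{t-1}\|x_{i+1}-x_i\|^2 .$$
For each $i$ and $k$, at most $k$ pairs $j\le i<t$ have $t-j=k$. Each such pair has $a_t\le a+1/k$. So the coefficient of $\|x_{i+1}-x_i\|^2$ in the resulting bound on $\sum_{t\le K}D_t$ is at most
$$\sum_{k\ge1}(ak^2+k)\beta_1^k\le3/a^2 .$$
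Now $\mathbb E\kappa^2=2$ and $\|z_{i+1}\|^2\le\eta^2\lambda_i\|m_i\|^2/\nu$. Theorem 6.1 gives
$$\mathbb E\sum_{t\le K}w_tD_t\le\frac{6R\eta^2}{a^2\nu}\,\mathbb EJ(m)\lesssim\frac V{R\nu}\,\delta^2T\le C\delta^2T .$$
Dividing by $T$ proves the claim. ∎

**Proof of Corollary 6.6.** We use the Euclidean form of the inequality of von Bahr and Esseen (1965), as in Hübler et al. (2025) and Pang (2026). It states that independent centered random vectors $\zeta_i$ satisfy $\mathbb E\|\sum_i\zeta_i\|^p\le2\sum_i\mathbb E\|\zeta_i\|^p$ for $p\in[1,2]$. So the mini-batch oracle satisfies Assumption 3.1 with $\sigma$ replaced by $2\sigma n^{-q}$.

Take
$$V=2M,\qquad b=\frac{\epsilon^2}{4CM^2},\qquad n=\lceil b^{-r}\rceil .$$
Since $rq=\frac12-q$, we have $G+2\sigma n^{-q}b^{q-1/2}\le V$, so $V$ is admissible. Choose $T$ and $L$ as in the proof of Corollary 6.3. Since $2+2r=\frac p{p-1}$, (2) gives
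$$nT=\mathcal O_p\bigg(C^r\Big(\frac M\epsilon\Big)^{\frac p{p-1}}\Big[\frac\Delta{\delta\epsilon}\Big(1+\frac M{C\bar\nu}\Big)+\frac{L^2M}{\bar\nu}\Big]\bigg).$$
For (i), take $C=1$. For (ii), use $\bar\nu\ge\epsilon$, and take $C=L$ if $r\ge1$ and $C=LM/\epsilon$ if $r<1$. ∎
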